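\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\vv}[1]{\overline{#1}}
\newcommand{\ty}[2]{#1\mbox{:}#2}
\newcommand{\enc}[1]{\ulcorner #1\urcorner}
\newcommand{\red}{\twoheadrightarrow}
\newcommand{\rn}[1]{\textsc{#1}}
\newcommand{\id}[1]{\mathit{#1}}
\newcommand{\Nat}{\id{Nat}}
\newcommand{\Type}{\id{Type}}

\begin{document}

\title{Untyped Pattern Unification in Dependently Typed Lambda Calculi
and Its Relevance to Proof Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Implementations of dependently typed $\lambda$-calculi instantiate
meta-variables by pattern unification, postponing the equations that they
cannot yet solve. When types can be computed, much effort goes into keeping
every intermediate term well typed. We show that a successful computation does
not need this precaution. The setting is any normalizing pure type system with
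inductive eliminators and untyped $\beta\eta$-conversion, without cumulativity
and with products labelled by their sorts. If untyped pattern unification,
applied in any order, solves a well-typed problem, and the answer has a normal
form without meta-variables, then that normal form is well typed. The existence
of the normal form cannot be omitted from the hypotheses. In Martin-L\"of type
theory the untyped rules can carry out unbounded search, so no sound
terminating unifier solves all the problems that they solve. For the Logical
Framework (LF) we also admit answers that contain meta-variables in pattern
form. It follows that any of the typing guards in the translation of Twelf to
$\lambda$Prolog may be dropped, provided that execution binds variables only to
patterns and leaves no equation unsolved. This settles a conjecture of Snow,
Baelde and Nadathur: it holds for the answers of such executions, and it fails
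under full higher-order unification.
\end{abstract}

\section{Introduction}

Expressions in a dependently typed $\lambda$-calculus contain many subterms
that are found by unification. Implicit arguments in a proof assistant arise in
this way, and so do the instances of clause variables in a logic programming
interpretation of LF~\cite{hhp93}. It is natural to ask whether a term found by
unification has to be type-checked.

Snow, Baelde and Nadathur~\cite{sbn10,sbn10ppdp} met this question in
translating Twelf specifications into $\lambda$Prolog. Their translation erases
dependencies and attaches a typing guard to each clause variable. They showed
that the guard is redundant when the variable occurs \emph{rigidly} in the head
of the clause and the query is closed. They also conjectured that the
meta-variables of an open query never receive ill-typed values, and remarked
that even the right statement was unclear~\cite[Section~5.2]{sbn10}. Southern
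and Nadathur~\cite{sn14} later formulated a correctness theorem for open
queries, with a proof that they describe as incomplete.

The question is harder in calculi that compute types. There, a unifier that
solves an equation between terms before the equation between their types can
form an ill-typed term with no normal form~\cite{norell07}. The known remedies
keep every state well typed, by guarding terms, by giving variables two types,
or by checking each instantiation~\cite{norell07,gm13,ma16,ld20}. Without them
there is an evident danger of circularity, since an ill-typed instantiation may
help to solve the very equation that was supposed to justify it.

We prove that this circularity is harmless whenever the answer has a normal
form. More precisely, let a well-typed problem be solved by the rules of
pattern unification, used in any order and with no record of the types of
variables or meta-variables. If the answer has a normal form without
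meta-variables, then it is a well-typed solution (Theorem~\ref{thm:main}). This
holds for normalizing pure type systems with inductive eliminators, including
large eliminations. We assume untyped conversion, no cumulativity, and products
that carry their sorts. The result concerns successful computations only, and
it cannot be supplemented by a termination theorem: in Martin-L\"of type theory
the untyped rules solve a set of problems that no sound terminating procedure
covers (Theorem~\ref{thm:search}). For LF we extend the result to answers with
meta-variables in pattern form (Theorem~\ref{thm:lf}). Under pattern
unification, then, rigidity is not needed to justify the removal of a guard.

The next section describes the calculi, and Section~\ref{sec:unif} gives the
unification rules. In Section~\ref{sec:main} we prove the main theorem, examine
its limits and discuss related work. Section~\ref{sec:twelf} applies it to the
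Twelf translation. We conclude with some questions that remain open.

\section{Dependently typed $\lambda$-calculi}
\label{sec:calculi}

A calculus is given by a set of sorts $s$, a set of axioms $s:s'$ with at most
one axiom for each $s$, a set of product rules $r=(s_1,s_2,s_3)$, and a finite
signature that assigns closed, well-formed types to constants $c$. Terms are
\[
M,N,A,B \;::=\; x \mid X \mid s \mid c \mid \lambda x.M \mid M\,N
\mid \Pi^r\ty{x}{A}.B .
\]
Here $x$ is a variable and $X$ a meta-variable. A \emph{head} $h$ is a
variable, meta-variable, sort or constant. A term is \emph{closed} if it has no
free variables; it may contain meta-variables. Abstractions carry no
types~\cite{bs00}. A product is labelled by the rule that forms it, and we
usually suppress the label. An overline denotes a sequence.

A constant is \emph{ordinary}, a \emph{constructor} or an \emph{eliminator}. A
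constructor $k$ and an eliminator $e$ for an ordinary constant $d$ have types
\[
k:\Pi\vv{\ty{z}{B}}.\,d\,\vv q, \qquad
e:\Pi\vv{\ty{x}{A}}.\,\Pi\ty{v}{d\,\vv p}.\,C .
\]
For each such pair there is one $\iota$-rule
$e\,\vv x\,(k\,\vv z)\to M_{e,k}$, whose right side has no meta-variables and
no free variables besides $\vv x,\vv z$. The argument in position $v$ is the
\emph{major} argument. Reduction $\red$ and normal forms refer to $\beta\iota$.
Conversion $\equiv$ is $\beta\eta\iota$-conversion, with labels ignored. The
$\beta\eta\iota$ rules are weakly orthogonal, hence confluent on all unlabelled
terms~\cite{vv94}.

\begin{figure}[t]
\[
\frac{h\text{ has declared type }A \quad [\Gamma\text{ well formed}]}
     {\Gamma\vdash h:A}
\qquad
\frac{\Gamma\vdash A:s_1 \quad \Gamma,\ty{x}{A}\vdash B:s_2}
     {\Gamma\vdash \Pi^{(s_1,s_2,s_3)}\ty{x}{A}.B:s_3}
\]
\[
\frac{\Gamma,\ty{x}{A}\vdash M:B \quad [\Gamma\vdash\Pi\ty{x}{A}.B:s]}
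     {\Gamma\vdash\lambda x.M:\Pi\ty{x}{A}.B}
\qquad
\frac{\Gamma\vdash M:\Pi\ty{x}{A}.B \quad \Gamma\vdash N:A}
     {\Gamma\vdash M\,N:B[N/x]}
\]
\[
\frac{\Gamma\vdash M:A \quad A\equiv B \quad [B\text{ is a type in }\Gamma]}
     {\Gamma\vdash M:B}
\]
\caption{Typing rules. The unchecked system omits the bracketed premises.}
\label{fig:typing}
\end{figure}

Figure~\ref{fig:typing} gives the typing rules. The declared type of a head
comes from the context, an axiom or the signature; meta-variables are declared
in contexts just as variables are. A \emph{type} is a sort or a term whose type
is a sort. We use the standard facts that typing is closed under substitution
and that $A$ is a type whenever $\Gamma\vdash M:A$. A calculus is
\emph{normalizing} if every well-typed term reduces to a normal form of the
same type.

We also need an \emph{unchecked} judgment $\Gamma\Vdash M:A$. It is defined
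relative to a congruence $\sim$ and an assignment $\tau$ of closed terms to
meta-variables, which serves to declare their types. Its rules are those of
Figure~\ref{fig:typing} without the bracketed premises and with $\sim$ in place
of $\equiv$. Here $\Gamma$ is any finite map from variables to terms, and a
variable $x$ added to it with type $A$ must be fresh for $\Gamma$ and $A$.
Nothing requires these types to be well formed, or even to have normal forms.

We require the $\iota$-rules to be well typed in the usual sense
(compare~\cite{blanqui20}): the judgment
\begin{equation}\label{eq:iota}
\vv{\ty{x}{A}},\vv{\ty{z}{B}}\;\Vdash\; M_{e,k}:C[k\,\vv z/v]
\end{equation}
must hold when $\sim$ is the congruence generated by $\equiv$ and the equations
$p_i\sim q_i$, with $\vv x,\vv z$ treated as constants. The standard
eliminators for natural numbers, sums, $W$-types and identity types satisfy
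this condition.

LF and the Calculus of Constructions are normalizing calculi with only ordinary
constants. Another standard example, which we call ML, is Martin-L\"of type
theory with sorts $U_0:U_1:\cdots$, rules $(U_i,U_j,U_{\max(i,j)})$, a type
$\Nat:U_0$ with constructors $0$ and $S$, and recursors on $\Nat$ into $U_0$
and $U_1$. The closed normal terms of type $\Nat$ in ML, without
meta-variables, are the numerals.

\section{Unification without types}
\label{sec:unif}

A \emph{problem} consists of a well-formed context
$\Delta=\ty{X_1}{A_1},\dots,\ty{X_n}{A_n}$ and a finite set $E$ of unordered
equations. For each $M\doteq N$ in $E$ we require that
$\Delta,\Gamma\vdash M:A$ and $\Delta,\Gamma\vdash N:B$ for some context
$\Gamma$ of variables, where $A$ and $B$ are identical or $A\doteq B$ is itself
in $E$. The second alternative admits the heterogeneous equations produced by
elaboration~\cite{ma16}. A \emph{well-typed solution} is a sequence of closed
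normal terms $\vv N$ without meta-variables such that
$\vdash N_i:A_i[\vv N/\vv X]$ for all $i$, and such that $[\vv N/\vv X]$ makes
the sides of every equation convertible.

The unifier is given $E$ alone. Its rules, shown in Figure~\ref{fig:unif}, are
those of pattern unification~\cite{miller91}. A \emph{pattern} is a term
$X\,\vv y$ in which $\vv y$ are distinct variables. To \emph{bind} $X$ to a
closed term is to substitute that term for $X$ in all equations, including the
one selected.

The rule \rn{Name} uses two further notions. A term $h\,\vv M$ is \emph{inert}
if $h$ is a variable, a constant other than an eliminator, or an eliminator
whose major argument is inert and not headed by a constructor. However its
meta-variables are instantiated, such a term can be reduced only inside its
arguments. A \emph{rigid context} $R$ is a term with one hole, reached from the
root through abstractions, components of products, and arguments of inert
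terms.

\begin{figure}[t]
\centering
\begin{tabular}{l@{\quad}p{9.6cm}}
\rn{Reduce} & Contract a $\beta$-redex, an $\iota$-redex, or an $\eta$-redex
  of the form $\lambda x.\,h\,\vv M\,x$, anywhere in an equation.\\[2pt]
\rn{Delete} & Remove $M\doteq N$ if $M\equiv N$.\\[2pt]
\rn{Abs} & Replace $\lambda x.M\doteq N$ by $M\doteq N\,x$, where $x$ is not
  free in $N$.\\[2pt]
\rn{Decomp} & Replace $h\,M_1\dots M_l\doteq h\,N_1\dots N_l$ by the equations
  $M_i\doteq N_i$.\\[2pt]
\rn{Product} & Replace $\Pi^r\ty{x}{A}.B\doteq\Pi^r\ty{x}{A'}.B'$ by
  $A\doteq A'$ and $B\doteq B'$.\\[2pt]
\rn{Solve} & Given $X\,\vv y\doteq M$, where $X$ does not occur in $M$ and the
  free variables of $M$ are among $\vv y$, bind $X$ to $\lambda\vv y.M$.\\[2pt]
\rn{Prune} & Given $X\,\vv y\doteq Y\,\vv z$ with $X\neq Y$, bind $Y$ to
  $\lambda\vv z.\,H\,\vv z_I$, where $I=\{i\mid z_i\in\vv y\}$.\\[2pt]
\rn{Same} & Given $X\,y_1\dots y_l\doteq X\,z_1\dots z_l$, bind $X$ to
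  $\lambda\vv y.\,H\,\vv y_I$, where $I=\{i\mid y_i=z_i\}$.\\[2pt]
\rn{Name} & Replace $X\,\vv y\doteq R[M]$ by
  $X\,\vv y\doteq R[H\,\vv y\,\vv v]$ and $H\,\vv y\,\vv v\doteq M$, where $R$
  is a rigid context that binds $\vv v$ above its hole.
\end{tabular}
\caption{Unification rules. The displayed applications of meta-variables are
patterns, $H$ is a fresh meta-variable, and $\vv z_I$ is the subsequence of
$\vv z$ indexed by $I$.}
\label{fig:unif}
\end{figure}

Pruning deep inside a term is obtained by \rn{Name} followed by \rn{Prune}. The
rule \rn{Name} also allows a subterm that is not a pattern to be set aside.
Postponement needs no rule, since the rules may be used in any order. We even
allow \rn{Decomp} at heads where it may lose solutions.

A \emph{successful run} is a finite sequence of steps that ends with no
equations. Its \emph{answer} $\theta$ is the composition of its bindings. If
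the run binds $X$ to $M$, then $X\theta=M\theta$. By backward induction on the
run, $M\theta\equiv N\theta$ for every equation $M\doteq N$ that appears in it.

The intermediate states need not be well typed. In ML, define $T\,0=\Nat$ and
$T\,(S\,m)=T\,m\to\Nat$. Take $K:\Nat$ and $Y:T\,K$, with the equations
$Y\doteq0$, $T\,K\doteq\Nat$ and $K\doteq0$. A run may begin by binding $Y$ to
$0$, which does not yet have the type of $Y$.

\section{Redundancy of type checks in unification}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $(\Delta,E)$ be a problem in a normalizing calculus, and let $\theta$ be
the answer of a successful run on $E$. Suppose that, for each $X_i$ in
$\Delta$, the term $X_i\theta$ has a normal form $N_i$ without meta-variables.
Then $\vv N$ is a well-typed solution.
\end{theorem}

The proof has two stages. We first show that the run preserves unchecked typing
when types are compared after applying the \emph{final} answer. We then turn an
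unchecked derivation for a normal term into a real one, from left to right.

During the first stage we do not know that types have normal forms, and this
makes conversion too fine an equality. The rule \rn{Same} relies on the
principle that a type which is unchanged by swapping $x$ and $y$ depends on
neither. But if $P$ is the Turing fixed point of $\lambda f x y.\,f\,y\,x$,
then $P\,x\,y\equiv P\,y\,x$ although every reduct mentions $x$. We therefore
begin by constructing a coarser equality.

\subsection{An equality for terms that may diverge}

Call a term \emph{regular} if it is generated by $N$ in the grammar
\[
N ::= \lambda x.N \mid k\,\vv N \mid n, \qquad
n ::= a \mid \Pi\ty{x}{N}.N \mid n\,N \mid e\,\vv N\,n .
\]
Here $a$ is a head other than a constructor or eliminator, $k$ has all its
arguments, and $n$ is the major argument in $e\,\vv N\,n$. A well-typed normal
term becomes regular when its partially applied constructors and eliminators
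are $\eta$-expanded. Indeed, by confluence $d\,\vv p$ is not convertible to a
product or to an application of another ordinary constant. So no constructor
has too many arguments, and no major argument is an abstraction, a partially
applied constructor or eliminator, or a constructor of the wrong type.

\begin{lemma}\label{lem:eq}
There is a congruence $\approx$ that contains $\equiv$, is closed under
substitution for variables, and has the following properties.
\begin{enumerate}
\item If $\Pi\ty{x}{A}.B\approx\Pi\ty{x}{A'}.B'$, then $A\approx A'$ and
$B\approx B'$. If $d\,\vv M\approx d\,\vv N$ with $d$ ordinary, then
$M_i\approx N_i$ for all $i$.
\item Regular terms related by $\approx$ are convertible. A term of the form
$n$ that is related to a product is a product.
\item If $M\approx M\pi$ for a finite permutation $\pi$ of the variables, and
$\pi(y)\neq y$, then $M\approx M[N/y]$ for every $N$.
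\end{enumerate}
\end{lemma}

\begin{proof}
We use the theory $\mathcal H^*$ of the pure $\lambda$-calculus, written
$=^*$. It is a congruence that contains $\beta\eta$ and is closed under
substitution. By the theorem of Hyland and Wadsworth (see
\cite[Section~16.2]{bar84}, and \cite{lassen99} for this formulation), it is
the largest relation $\mathcal R$ with the following property. If
$P\mathrel{\mathcal R}Q$, then either neither term has a head normal form, or,
for some fresh $\vv x$, the terms $P\,\vv x$ and $Q\,\vv x$ $\beta$-reduce to
$w\,P_1\dots P_l$ and $w\,Q_1\dots Q_l$, with $w$ a variable and
$P_i\mathrel{\mathcal R}Q_i$. In particular, $w\,\vv P=^*w'\,\vv Q$ implies
that $w=w'$ and that the two lists agree termwise.

We encode terms as pure $\lambda$-terms. Sorts, meta-variables and ordinary
constants become reserved free variables. We reserve a further variable
$\varpi$, and a \emph{tag} $\hat c$ for each constructor or eliminator $c$. The
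encoding commutes with abstraction and application. With $k_1,\dots,k_m$
listing all the constructors, put
\begin{align*}
\enc{\Pi\ty{x}{A}.B}&=\varpi\,\enc A\,(\lambda x.\enc B),\\
\enc{k_j}&=\lambda\vv z\,u\,b_1\dots b_m.\;b_j\,\hat k_j\,\vv z,\\
\enc e&=_\beta\lambda\vv x\,v.\;v\,(\hat e\,\vv x)\,Q_1\dots Q_m .
\end{align*}
Here $Q_j$ is $\lambda t\,\vv z.\enc{M_{e,k_j}}$ if there is a rule for $e$ and
$k_j$, and $\lambda t.t$ otherwise. The terms $\enc e$ exist by the multiple
fixed point theorem. The two sides of an $\iota$-rule have $\beta$-equal
encodings. Define $M\approx N$ to mean $\enc M=^*\enc N$. This is a congruence
containing $\equiv$, it is closed under substitution, and (1) is immediate.

For (2), observe that the encoding of a term $n$ is $\beta$-equal to
$w\,P_1\dots P_l$ with $w$ not a tag. If $n$ starts with a product, then
$w=\varpi$ and the list begins with two encodings. Beyond that, each
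application contributes one encoding, and each eliminator contributes
$\hat e\,\enc{\vv N}$ followed by $m$ further terms. This proves the second
claim. The encoding of $k_j\,\vv N$ is $\beta$-equal to
$\lambda u\,\vv b.\,b_j\,\hat k_j\,\enc{\vv N}$. So no regular term has an
encoding whose head variable is a tag.

Now let $\lambda\vv x.M\approx\lambda\vv x\,\vv y.N$ be regular, with $M$ and
$N$ not abstractions. We use induction on the sum of the sizes. If one of $M,N$
has the form $k_j\,\vv N$, the tag in the first argument position forces the
other to have this form too. The position of the binder $b_j$ then forces
$\vv y$ to be empty, and the arguments are pairwise related. Otherwise
$M\,\vv y\approx N$, and both have the form $n$. Their heads agree. Reading the
two lists from the left, the tags show that they are built by the same sequence
of applications and eliminators from pairwise related components. Each pair
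consists of a proper subterm of $N$ and either a subterm of $M$ or a variable,
so the induction hypothesis applies.

For (3), take $y'$ fresh and consider all pairs $(P,P[y'/y])$ such that
$P=^*P\pi$ and $y'$ is not free in $P$. If $P$ has no head normal form, neither
has $P[y'/y]$. Otherwise $P\,\vv x$ reduces to some $w\,\vv P$, for fresh
$\vv x$ fixed by $\pi$, and $w\,\vv P=^*\pi(w)\,(\vv P\pi)$. Hence $\pi(w)=w$,
so $w\neq y$, and $P_i=^*P_i\pi$ for each $i$. Thus the set of these pairs has
the property above and is contained in $=^*$. We obtain $M\approx M[y'/y]$, and
substitute $N$ for $y'$. \qed
\end{proof}

\subsection{Typing modulo the answer}

Fix a successful run with answer $\theta$, and write $M\simeq N$ for
$M\theta\approx N\theta$. Since $\theta$ substitutes closed terms, $\simeq$ is
a congruence that contains $\equiv$, is closed under substitution for
variables, and satisfies (1) and (3) of Lemma~\ref{lem:eq}. It relates the two
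sides of every equation in the run, and it relates each bound meta-variable to
the term to which it is bound. On terms that contain no meta-variable bound by
the run, it coincides with $\approx$.

From now on $\Vdash$ is taken relative to $\simeq$. The assignment $\tau$ will
be extended as the run creates meta-variables; this does not affect $\simeq$.
Derivations are invariant under renaming of variables, and can be inverted up
to $\simeq$ because only the conversion rule is not directed by syntax. Fix a
sort $s_0$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item If $\Gamma\Vdash M:A$, and $\Gamma'\Vdash x\rho:\Gamma(x)\rho$ for each
$x$ free in $M$, then $\Gamma'\Vdash M\rho:A\rho$.
\item Suppose that a derivation of $\Gamma\Vdash M:A$ types a subterm by
$\Gamma'\Vdash N:B$. If $\Gamma'\Vdash N':B$ and $N'\simeq N$, then replacing
that occurrence of $N$ by $N'$ preserves the conclusion.
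\item If $\Gamma\Vdash h\,M_1\dots M_l:A$ and
$\Gamma\Vdash h\,N_1\dots N_l:A'$, with $M_i\simeq N_i$ for all $i$, then
$A\simeq A'$, and $M_i$ and $N_i$ have a common type in $\Gamma$.
\item The contractions allowed by \rn{Reduce} preserve unchecked types.
\end{enumerate}
\end{lemma}

\begin{proof}
Weakening, and then (1), follow by induction on derivations. Note that (1)
allows us to discard variables that are not free in $M$, and to replace the
types in $\Gamma$ by $\simeq$-equal ones. Part (2) is an induction on the path
to $N$. A subterm enters a type or a context only in the application and
product rules, where conversion and (1) repair the derivation. Part (3) is an
induction on $l$, using the injectivity of products.

For (4) it suffices, by (2), to consider a redex at the root. For $\beta$, use
inversion, injectivity and (1). For an $\iota$-redex that instantiates its rule
by $\rho$, inversion gives the arguments the types $A_i\rho$ and $B_j\rho$. It
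also shows that the type of the redex is $\simeq$-equal to $C[k\,\vv z/v]\rho$,
and that $d\,\vv p\rho\simeq d\,\vv q\rho$. Thus $p_i\rho\simeq q_i\rho$, so
$\rho$ maps the congruence used in (\ref{eq:iota}) into $\simeq$. Substituting
into the derivation of (\ref{eq:iota}), as in (1), types the contractum.

Finally, let $P=h\,\vv M$, with $x$ not free in $P$, and let $\lambda x.P\,x$
be typed by $\Gamma,\ty{x}{A}\Vdash P\,x:B$. Then
$\Gamma,\ty{x}{A}\Vdash P:\Pi\ty{w}{A'}.B'$ with $A'\simeq A$ and
$B'[x/w]\simeq B$. By (1), $P$ has the type $(\Pi\ty{w}{A'}.B')[s_0/x]$ in
$\Gamma$. By (3) these two types of $P$ are $\simeq$-equal, so we may assume
that $x$ is not free in $A'$ or $B'$. Then
$\Pi\ty{w}{A'}.B'\simeq\Pi\ty{x}{A}.B$, as required. \qed
\end{proof}

Say that $M$ is \emph{supported by} a set $V$ of variables if it is
$\simeq$-equal to a term whose free variables lie in $V$. Equivalently,
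substituting $s_0$ for the variables outside $V$ leaves $M$ unchanged up to
$\simeq$. This description and Lemma~\ref{lem:eq} give three facts.
\begin{itemize}
\item[(S1)] A term supported by $V$ and by $V'$ is supported by $V\cap V'$.
\item[(S2)] If $\Pi\ty{x}{A}.B$ is supported by $V$, then $A$ is supported by
$V$ and $B$ by $V\cup\{x\}$. If $N$ is also supported by $V$, so is $B[N/x]$.
\item[(S3)] If $M\simeq M\pi$, then $M$ is supported by the fixed points of
$\pi$.
\end{itemize}

Let $\vv y$ be distinct variables declared in $\Gamma$. Call
$(\Gamma,\vv y,A)$ \emph{well scoped} if each $\Gamma(y_i)$ is supported by
$y_1,\dots,y_{i-1}$ and $A$ is supported by $\vv y$. In that case choose
$B_i\simeq\Gamma(y_i)$ and $C\simeq A$ with free variables in those sets. We
write $\Pi(\Gamma,\vv y,A)$ for the closed term $\Pi\vv{\ty{y}{B}}.C$, which is
unique up to $\simeq$.

\begin{lemma}\label{lem:pattern}
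\begin{enumerate}
\item For a pattern $X\,\vv y$, the judgment $\Gamma\Vdash X\,\vv y:A$ holds if
and only if $(\Gamma,\vv y,A)$ is well scoped and
$\tau(X)\simeq\Pi(\Gamma,\vv y,A)$.
\item If $\Gamma\Vdash X\,\vv y:A$ and $\Gamma\Vdash M:A$, and the free
variables of $M$ are among $\vv y$, then $\Vdash\lambda\vv y.M:\tau(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ``if'' part of (1) follows from the application rule. The converse is
proved by induction on $\vv y$, and holds for the empty sequence because
$\tau(X)$ is closed. If $\Gamma\Vdash X\,\vv y\,y':A$, then
$\Gamma\Vdash X\,\vv y:\Pi\ty{w}{B}.D$ with $\Gamma(y')\simeq B$ and
$A\simeq D[y'/w]$. By induction this product is supported by $\vv y$. By (S2)
we may assume that $B$ mentions only $\vv y$, and $D$ only $\vv y$ and $w$.
Since $y'\notin\vv y$, we can rename the bound variable $w$ to $y'$, which
gives the claim.

For (2), write $\Pi(\Gamma,\vv y,A)=\Pi\vv{\ty{y}{B}}.C$.
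Lemma~\ref{lem:basic}(1) gives $\vv{\ty{y}{B}}\Vdash M:C$. Now abstract over
$\vv y$ and use (1). \qed
\end{proof}

Call an equation \emph{typed} if its sides have a common unchecked type in some
context.

\begin{lemma}\label{lem:step}
Suppose that all equations are typed before a step of the run. Then $\tau$ can
be extended to the fresh meta-variable of the step, if there is one, so that
all equations are typed after it. Moreover, if the step binds $X$ to $M$, then
$\Vdash M:\tau(X)$.
\end{lemma}

\begin{proof}
For a binding step it suffices to prove the last assertion, since $X\simeq M$
and Lemma~\ref{lem:basic}(2) then applies to every occurrence of $X$. Let the
selected equation be typed at $A$ in $\Gamma$.

\rn{Delete} is trivial, \rn{Reduce} is Lemma~\ref{lem:basic}(4), and \rn{Abs}
follows by inversion. For \rn{Decomp}, the sides of each new equation are
$\simeq$-equal, so Lemma~\ref{lem:basic}(3) applies. For \rn{Product}, the
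common label gives the domains a common sort, and likewise the codomains. The
domains are $\simeq$-equal, so the codomains can be typed in the same context.
\rn{Solve} is Lemma~\ref{lem:pattern}(2).

For \rn{Prune}, both $(\Gamma,\vv y,A)$ and $(\Gamma,\vv z,A)$ are well scoped.
By (S1), so is $(\Gamma,\vv z_I,A)$. Put $\tau(H)=\Pi(\Gamma,\vv z_I,A)$. Then
$\Gamma\Vdash H\,\vv z_I:A$, and Lemma~\ref{lem:pattern}(2) gives
$\Vdash\lambda\vv z.H\,\vv z_I:\tau(Y)$.

For \rn{Same}, choose a finite permutation $\pi$ with $\pi(y_i)=z_i$ for all
$i$, and write $\Pi(\Gamma,\vv y,A)=\Pi\vv{\ty{y}{B}}.C$. This closed term is
$\simeq$-equal to $\tau(X)$ and hence to $\Pi(\Gamma,\vv z,A)$. Renaming its
bound variables by $\pi$ and using injectivity, we get
$B_i\pi\simeq\Gamma(z_i)$ and $C\pi\simeq A\simeq C$. For $i\in I$ we also have
$\Gamma(z_i)=\Gamma(y_i)\simeq B_i$, so $B_i\pi\simeq B_i$. The fixed points of
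$\pi$ among $\vv y$ are $\vv y_I$. By (S3) and (S1), $(\Gamma,\vv y_I,A)$ is
well scoped, and we conclude as for \rn{Prune}.

For \rn{Name} we prove the following by induction on $R$. Suppose that
$\Gamma\Vdash R[M]:A$, that $(\Gamma,\vv y,A)$ is well scoped, and that
$R[M]\theta$ is convertible to a term with free variables among $\vv y$. Then
the derivation types $M$ by a judgment $\Gamma'\Vdash M:A'$ such that
$(\Gamma',\vv y\,\vv v,A')$ is well scoped. The empty context is immediate, and
there are three other cases.
\begin{itemize}
\item If $R=\lambda x.R'$, then (S2) gives well-scopedness with $x$ appended to
$\vv y$. The condition on free variables passes to $R'[M]\theta$, which is
convertible to $R[M]\theta\,x$.
\item If $R[M]$ is a product binding $x$, confluence shows that its domain and
codomain, after $\theta$, are convertible to terms over $\vv y$ and
$\vv y\,x$ respectively. In particular, the type of $x$ is supported by
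$\vv y$. Both components have sorts as types.
\item If $R[M]$ is an inert term $h\,M_1\dots M_l$, confluence shows that each
$M_j\theta$ is convertible to a term over $\vv y$, and that $h\in\vv y$ if $h$
is a variable. So the type of $h$ and all the $M_j$ are supported by $\vv y$.
By repeated use of (S2), so is the type given to each $M_j$.
\end{itemize}
In each case the induction hypothesis applies to the component containing the
hole. The assumptions hold for the selected equation, by
Lemma~\ref{lem:pattern}(1) and because $R[M]\theta\equiv(X\theta)\,\vv y$. Put
$\tau(H)=\Pi(\Gamma',\vv y\,\vv v,A')$. Then $H\,\vv y\,\vv v\doteq M$ is
typed. Its sides are $\simeq$-equal, so Lemma~\ref{lem:basic}(2) types the
other new equation. \qed
\end{proof}

\subsection{Recovering checked derivations}

\begin{lemma}\label{lem:check}
In a normalizing calculus, let $\Gamma$ be well formed, let $A$ be a type in
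$\Gamma$, and let $N$ be normal, all without meta-variables. If
$\Gamma\Vdash N:A$, then $\Gamma\vdash N:A$.
\end{lemma}

\begin{proof}
The normal form of a type is a sort or has a sort as its type. Up to
$\eta$-expansion of subterms it is therefore a regular term of the form $n$.
Lemma~\ref{lem:eq}(2) now has two consequences for types without
meta-variables. Two such types that are $\simeq$-equal are convertible. And one
that is $\simeq$-equal to a product reduces to a well-formed product.

We proceed by induction on $N$. If $N=\lambda x.M$, then $A$ is $\simeq$-equal
to a product, so it reduces to a well-formed $\Pi\ty{x}{B}.C$. Inversion and
injectivity give $\Gamma,\ty{x}{B}\Vdash M:C$. We apply the induction
hypothesis, the abstraction rule and conversion.

Otherwise $N=P\,N_1\dots N_l$, where $P$ is a head or a product. We construct
real types $T_j$ for the terms $P\,N_1\dots N_j$, each $\simeq$-equal to the
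type given by the unchecked derivation. For a head, $T_0$ is its declared type.
For a product, the induction hypothesis gives its components the sorts in its
label, and $T_0$ is the resulting sort. If $j<l$, then $T_j$ is $\simeq$-equal
to a product, so it reduces to a well-formed $\Pi\ty{x}{B}.C$, and
$\Gamma\Vdash N_{j+1}:B$. By induction $\Gamma\vdash N_{j+1}:B$, and we take
$T_{j+1}=C[N_{j+1}/x]$. Finally $T_l\simeq A$ and both are types, so
$T_l\equiv A$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Start with $\tau(X_i)=A_i$. Every equation of $E$ is typed, because the types
of its sides are identical or are equated by $\theta$. By
Lemma~\ref{lem:step}, each binding of the run respects $\tau$.
Lemma~\ref{lem:basic}(2) then gives $\Vdash X_i\theta:A_i$, and
Lemma~\ref{lem:basic}(4) gives $\Vdash N_i:A_i$. Hence
$\Vdash N_i:A_i[\vv N/\vv X]$. We now use induction on $i$. Since $A_i$
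mentions only earlier meta-variables, whose values are already known to be well
typed, $A_i[\vv N/\vv X]$ is a type. Lemma~\ref{lem:check} yields
$\vdash N_i:A_i[\vv N/\vv X]$. The terms $\vv N$ solve $E$ because $\theta$
does. \qed
\end{proof}

\begin{remark}
A run can succeed on a problem that has no well-typed solution, so the
hypothesis about normal forms is needed. With $T$ as in
Section~\ref{sec:unif}, take
\[
K:\Nat,\qquad F:T\,K\to T\,K\to\Nat,\qquad G:(T\,K\to\Nat)\to T\,K .
\]
Equate both $F$ and $G$ to $\lambda x.x$, regarded as having type
$T\,K\to T\,K$, and include the two equations between types. Add
$K\doteq\omega\,(G\,\omega)$, where $\omega=\lambda x.\,S\,(F\,x\,x)$. A run
can bind $F$ and $G$ to the identity, and then $K$ to $\Omega=\delta\,\delta$
with $\delta=\lambda x.\,S\,(x\,x)$. Since $\Omega\red S\,\Omega$, we have
$T\,\Omega\red(T\,\Omega\to\Nat)$, so the equations between types can be
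deleted. But no numeral $t$ satisfies $T\,t\equiv(T\,t\to\Nat)$. Here the
ill-typed answer does justify itself, and Theorem~\ref{thm:main} says that this
requires divergence.
\end{remark}

\begin{remark}
The labels on products are needed as well. For $X:U_0$, both sides of
$(X\to U_0)\doteq(U_0\to U_0)$ have type $U_1$. Decomposing this equation
without regard to labels would bind $X$ to $U_0$. The issue does not arise for
equations between LF objects or base types, which contain no products.
\end{remark}

\subsection{The strength of untyped unification}

One might expect a terminating typed procedure to be able to find every
well-typed answer that the untyped rules find. This is false, even for runs
that never create a meta-variable.

\begin{theorem}\label{thm:search}
From a closed term $p:\Nat\to\Nat$ of ML without meta-variables, one can
compute a problem with four meta-variables such that the following holds. If
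$p$ has a zero, a run using only \rn{Reduce}, \rn{Delete} and \rn{Solve} finds
a well-typed solution. If $p$ has no zero, there is no well-typed solution.
Consequently, no algorithm that always halts and returns only well-typed
solutions can solve every problem for which these three rules find one.
\end{theorem}

The idea is to write a search for the least zero of $p$ whose \emph{typing}
needs the result $K$ of the search, but whose \emph{execution} does not. The
types follow the pattern of Yablo's paradox~\cite{yablo93}.

\begin{proof}
Write $\id{case}(b;M;N)$ for the recursion on $b$ that returns $M$ at $0$ and
$N$ at a successor. Define
\[
\begin{array}{ll}
\id{inc}\,i\,x=\id{case}(p\,i;\,x;\,S\,x), & \id{step}\,i=\id{inc}\,i\,i,\\
\id{it}\,0\,i=i, & \id{it}\,(S\,m)\,i=\id{it}\,m\,(\id{step}\,i),\\
\id{cnt}\,0\,i\,x=x, &
\id{cnt}\,(S\,m)\,i\,x=\id{inc}\,i\,(\id{cnt}\,m\,(\id{step}\,i)\,x).
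\end{array}
\]
Unfolding shows that, for every numeral $t$ and variables $i$ and $x$,
\begin{equation}\label{eq:shift}
\begin{aligned}
\id{it}\,t\,(\id{step}\,i)&\equiv\id{step}\,(\id{it}\,t\,i),\\
\id{inc}\,i\,(\id{cnt}\,t\,(\id{step}\,i)\,x)&\equiv
\id{cnt}\,t\,i\,(\id{inc}\,(\id{it}\,t\,i)\,x).
\end{aligned}
\end{equation}
Let $a\rightsquigarrow b$ abbreviate
$\Pi\ty{P}{\Nat\to U_0}.\,P\,a\to P\,b$. The first meta-variable is $K:\Nat$.
Put $\id{Inv}\,i=(K\rightsquigarrow\id{it}\,K\,i)$ and
$\id{rem}\,i=\id{cnt}\,K\,i\,0$. The other meta-variables are
\begin{align*}
C_0&:\id{Inv}\,0,\\
C_1&:\Pi\ty{i}{\Nat}.\,\id{Inv}\,i\to\id{Inv}\,(\id{step}\,i),\\
C_2&:\Pi\ty{i}{\Nat}.\,\id{Inv}\,i\to
  (\id{rem}\,i\rightsquigarrow\id{inc}\,i\,(\id{rem}\,(\id{step}\,i))).
\end{align*}
We impose the equations
\begin{align*}
C_0&\doteq\lambda P\,x.\,x,\\
C_1&\doteq\lambda i\,q\,P.\;q\,(\lambda a.\,P\,(\id{step}\,a)),\\
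C_2&\doteq\lambda i\,q\,P.\;q\,(\lambda a.\,P\,(\id{cnt}\,K\,i\,(\id{inc}\,a\,0))).
\end{align*}
Their right sides have, respectively, the types
\begin{gather*}
K\rightsquigarrow K,\qquad
\Pi\ty{i}{\Nat}.\,\id{Inv}\,i\to
  (\id{step}\,K\rightsquigarrow\id{step}\,(\id{it}\,K\,i)),\\
\Pi\ty{i}{\Nat}.\,\id{Inv}\,i\to
  (\id{cnt}\,K\,i\,(\id{inc}\,K\,0)\rightsquigarrow
   \id{cnt}\,K\,i\,(\id{inc}\,(\id{it}\,K\,i)\,0)).
\end{gather*}
We add the three equations between these types and the declared ones.

Next define $D:\Nat\to\Nat\to U_0$ by
\[
D\,0\,j=\Nat,\qquad D\,(S\,m)\,0=Y\,m,\qquad D\,(S\,m)\,(S\,j)=D\,m\,j,
\]
where $Y=\lambda m.\,\Pi\ty{j}{\Nat}.\,D\,m\,j\to\Nat$. For $q:\id{Inv}\,i$,
$x:P\,(\id{rem}\,i)$ and $f:P\,(S\,(\id{rem}\,(\id{step}\,i)))\to\Nat$, put
\[
\id{next}\,P\,i\,q\,x\,f=\id{case}(p\,i;\,\lambda w.i;\,f)\;(C_2\,i\,q\,P\,x).
\]
This has type $\Nat$, the motive of the case analysis being
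$\lambda b.\,P\,(\id{case}(b;\,u;\,S\,u))\to\Nat$ with
$u=\id{rem}\,(\id{step}\,i)$. Finally, let
\begin{align*}
F\,i\,q\,y&=\id{next}\,Y\,i\,q\,y\,(\lambda w.\,w\,0\,(\lambda j.\,w\,(S\,j))),\\
W\,0\,i\,q\,x&=\id{next}\,(\lambda m.D\,m\,0)\,i\,q\,x\,
  (F\,(\id{step}\,i)\,(C_1\,i\,q)),\\
W\,(S\,j)\,i\,q\,x&=\id{next}\,(\lambda m.D\,m\,(S\,j))\,i\,q\,x\,
  (W\,j\,(\id{step}\,i)\,(C_1\,i\,q)).
\end{align*}
If $w:Y\,(S\,m)$, then $w\,0:Y\,m\to\Nat$ and $\lambda j.\,w\,(S\,j):Y\,m$.
Hence
\begin{align*}
F&:\Pi\ty{i}{\Nat}.\,\id{Inv}\,i\to Y\,(\id{rem}\,i)\to\Nat,\\
W&:\Pi\ty{j}{\Nat}.\,\Pi\ty{i}{\Nat}.\,\id{Inv}\,i\to
  D\,(\id{rem}\,i)\,j\to\Nat .
\end{align*}
Put $y_0=\lambda j.\,W\,j\,0\,C_0$. The last two equations of the problem are
$K\doteq F\,0\,C_0\,y_0$ and $p\,K\doteq0$. In a well-typed solution $K$ is a
numeral, so there is none if $p$ has no zero.

Suppose that $t$ is the least zero of $p$. The run first solves for $C_0$,
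$C_1$ and $C_2$; we keep these names for their values. Call $q$ \emph{trivial}
if $q\,P\,x\red x$ for all $P$ and $x$. Then $C_0$ is trivial, and if $q$ is
trivial so are $C_1\,i\,q$ and $C_2\,i\,q$. For trivial $q$ and a numeral $i$,
the term $\id{next}\,P\,i\,q\,x\,f$ therefore reduces to $f\,x$ if $i<t$, and
to $t$ if $i=t$. By induction on $j$, if $i+j<t$ then
$W\,j\,i\,q\,x\red F\,(i{+}j{+}1)\,q'\,x$ with $q'$ trivial. Put
$y_{i+1}=\lambda j.\,y_i\,(S\,j)$. For $i<t$ we obtain
\[
F\,i\,q\,y_i\;\red\; y_i\,0\,y_{i+1}\;\red\; W\,i\,0\,C_0\,y_{i+1}
\;\red\; F\,(i{+}1)\,q'\,y_{i+1}.
\]
So $F\,0\,C_0\,y_0\red t$, and the run can bind $K$ to $t$. Now
$\id{it}\,t\,0\equiv t$, $\id{step}\,t\equiv t$ and $\id{inc}\,t\,0\equiv0$.
Together with (\ref{eq:shift}), these make the sides of the three equations
between types convertible. All remaining equations can thus be deleted, and the
values of the $C_i$ have their declared types.

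An algorithm as in the statement would decide whether a primitive recursive
function has a zero. \qed
\end{proof}

Heterogeneous equations are only a convenience here. If $A$ and $B$ have sort
$s$, the pair $M\doteq N$, $A\doteq B$ can be packed into the single equation
$\lambda f.f\,A\,M\doteq\lambda f.f\,B\,N$, with
$f:\Pi\ty{x}{s}.\,x\to\Nat$. Both sides have the same type, and \rn{Abs},
\rn{Reduce} and \rn{Decomp} recover the pair.

\subsection{Related work}

Typed unification for LF goes back to Elliott~\cite{elliott89}, and typed
pattern unification for the Calculus of Constructions to
Pfenning~\cite{pfenning91}. The closest work is that of Reed~\cite{reed09},
from whom we take the idea of typing modulo equations that are not yet solved.
Abel and Pientka~\cite{ap11} extended his method to dependent records. These
procedures carry a typed context of meta-variables, and they work in calculi
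where terms that are typed only modulo equations still normalize, thanks to an
underlying simple typing. For LF, our invariant is close to Reed's. The
difference is that it exists only in the proof, refers to the final answer, and
makes no assumption about normalization of intermediate terms.

For calculi with large eliminations, Norell~\cite{norell07} showed how
unresolved constraints lead to looping terms, and avoided them by guarding.
Gundry and McBride~\cite{gm13} and L\'opez Juan and Danielsson~\cite{ld20} use
twin types. Mazzoli and Abel~\cite{ma16} solve equations between types first,
and comment on the cost of checking instantiations. Norman and
Avigad~\cite{na26} resume suspended constraints in any order, but typing
obligations are among those constraints. Theorem~\ref{thm:main} shows that, for
the calculi considered here, such measures are not needed for the correctness
of a normalized answer. They remain relevant to termination, and
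Theorem~\ref{thm:search} shows that securing termination must cost solutions.
The use of a single term whose typing depends on its running time recalls
Urzyczyn's work on $F_\omega$~\cite{urzyczyn97}.

Necula and Lee~\cite{nl98} and Reed~\cite{reed08} reconstruct omitted parts of
LF terms without checking them, under conditions on where and in what order
those parts are found. Rigidity~\cite{sbn10} and its extension in~\cite{sn13}
are static conditions of a similar kind. Our condition is only that pattern
unification finds the value at some point in the run.

\section{Removing guards from the Twelf translation}
\label{sec:twelf}

We now specialize to LF, with meta-variables standing for objects. We use
canonical forms without types on abstractions~\cite{hl07}; those types can be
restored uniquely from the type of the term. Erasing dependencies gives each
type $A$ a simple type $\phi(A)$. The translations of~\cite{sbn10} have the
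form
\begin{align*}
\llbracket\Pi\ty{x}{A}.B\rrbracket^+M&=
  \forall x.\;G\supset\llbracket B\rrbracket^+(M\,x),\\
\llbracket\Pi\ty{x}{A}.B\rrbracket^-M&=
  \forall x.\;\llbracket A\rrbracket^+x\supset\llbracket B\rrbracket^-(M\,x),\\
\llbracket P\rrbracket^\pm M&=\id{hastype}\;M\;P
  \qquad\text{for a base type }P,
\end{align*}
where the guard $G$ is either $\llbracket A\rrbracket^-x$ or $\top$. We allow
this choice to be made arbitrarily.

A query is a well-formed context $\ty{X_1}{A_1},\dots,\ty{X_n}{A_n}$ whose last
entry is the proof term being sought. We describe execution by an abstract
machine in the style of pattern-based $\lambda$Prolog~\cite{qi09}. A state is a
set of equations and a set of goals $(\Psi;M;A)$. Such a goal stands for
$\llbracket A\rrbracket^-M$ under the assumptions translated from the context
$\Psi$. Initially there is just the goal $(\cdot\,;X_n;A_n)$. There are three
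kinds of step.
\begin{itemize}
\item Replace $(\Psi;M;\Pi\ty{x}{B}.C)$ by $(\Psi,\ty{x}{B};M\,x;C)$.
\item Backchain on a goal $(\Psi;M;P)$ with $P$ a base type. Choose
$h:\Pi\vv{\ty{x}{B}}.Q$ from the signature or from $\Psi$, with $Q$ a base
type. Let $\vv z$ be the variables of $\Psi$, and let $\rho$ map each $x_i$ to
$H_i\,\vv z$ with $H_i$ fresh. Replace the goal by the equations
$M\doteq(h\,\vv x)\rho$ and $P\doteq Q\rho$, and by the goals
$(\Psi;H_i\,\vv z;B_i\rho)$ for those $i$ whose guards were kept.
\item Apply a rule of Figure~\ref{fig:unif}, performing any binding in the
goals as well.
\end{itemize}
A computation \emph{succeeds} if it leaves no goals and no equations. Every
step preserves simple typing, so the terms of its answer have long
$\beta\eta$-normal forms. A \emph{pattern term} is a term in whose long normal
form every meta-variable is applied to distinct variables, up to $\eta$.

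\begin{theorem}\label{thm:lf}
Choose the guards arbitrarily. Suppose that a computation for the query
$\ty{X_1}{A_1},\dots,\ty{X_n}{A_n}$ succeeds with answer $\theta$, and uses
\rn{Solve} only when the right side is a pattern term. Let $N_i$ be the long
normal form of $X_i\theta$. Then there is a well-formed LF context $\Delta'$,
declaring the meta-variables that remain in $\vv N$, such that
$\Delta'\vdash N_i:A_i[\vv N/\vv X]$ for all $i$.
\end{theorem}

As in Twelf, the answer is thus valid for every well-typed instantiation of the
remaining meta-variables. No claim is made that their types are inhabited.

\begin{proof}
The answer solves every equation that arises, so we can define $\simeq$ as
before. Start with $\tau(X_i)=A_i$. We maintain that all equations are typed,
and that each goal $(\Psi;M;A)$ satisfies two conditions. First,
$\Psi\Vdash M:A$. Second, $A$ and the types in $\Psi$ mention only variables
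declared before them and have unchecked type $\Type$.

The first kind of step preserves this by inversion. For backchaining, put
$\tau(H_i)=\Pi\Psi.B_i\rho$. Then $\Psi\Vdash H_i\,\vv z:B_i\rho$ and
$\Psi\Vdash(h\,\vv x)\rho:Q\rho$. By inversion and Lemma~\ref{lem:basic}(1),
the terms $B_i\rho$ and $Q\rho$ have type $\Type$. Since $P\simeq Q\rho$, both
new equations are typed. Unification steps are covered by
Lemmas~\ref{lem:step} and~\ref{lem:basic}. It follows, as in
Theorem~\ref{thm:main}, that $\Vdash X_i\theta:A_i[\vv N/\vv X]$.

All bindings are to pattern terms, and substituting a closed pattern term into
a pattern term merely renames its bound variables. So the $N_i$ are pattern
terms. We build $\Delta'$ by reading $N_1,\dots,N_n$ from left to right. At
each point $\Delta'$ declares the meta-variables $Y$ met so far, with
$\Delta'(Y)\simeq\tau(Y)$ and with $\phi(\Delta'(Y))$ the simple type of $Y$.
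None of them is bound by the computation, so $\simeq$ is $\approx$ on the types
that we construct.

We claim the following. Let $A$ be a canonical type in the well-formed context
$\Delta',\Gamma$. Let $N$ be a $\beta$-normal pattern term of simple type
$\phi(A)$, containing no meta-variable bound by the computation, such that
$\Gamma\Vdash N:A$. Then $\Delta'$ can be extended so that the long form of $N$
has type $A$. The proof is by induction on that long form.

If $A=\Pi\ty{x}{B}.C$, apply the induction hypothesis to the normal form of
$N\,x$ in $\Gamma,\ty{x}{B}$. Otherwise $N=h\,\vv M$. Suppose first that $h$ is
already declared, with type $\Pi\vv{\ty{x}{B}}.Q$. By simple typing, $\vv M$
and $\vv x$ have the same length. Inversion and the induction hypothesis check
the long forms of the arguments, in order, against the canonical instances of
the $B_i$. The resulting canonical instance of $Q$ is $\approx$-equal to $A$.
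Both are regular, so they are convertible by Lemma~\ref{lem:eq}(2), and hence
identical.

Suppose instead that $h$ is a new meta-variable $Y$. Its arguments
$\eta$-contract to distinct variables $\vv y$, and Lemma~\ref{lem:basic}(4)
gives $\Gamma\Vdash Y\,\vv y:A$. By Lemma~\ref{lem:pattern}, $(\Gamma,\vv y,A)$
is well scoped. Now a canonical type $B$ supported by $V$ has its free
variables in $V$. Indeed, for $z\notin V$ and $z'$ fresh we have
$B\approx B[z'/z]$, so $B\equiv B[z'/z]$, and $z$ cannot be free in $B$. By
strengthening and exchange in LF, $\Pi\vv{\ty{y}{\Gamma(y)}}.A$ is therefore a
type in $\Delta'$. It is $\simeq$-equal to $\tau(Y)$, and we append it to
$\Delta'$ as the type of $Y$. This proves the claim.

Applying the claim to $X_1\theta,\dots,X_n\theta$ in turn, after
$\beta$-normalization, proves the theorem. \qed
\end{proof}

In particular, we may drop the guard of every variable that occurs in the rest
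of its clause, keeping only the premises that express inference rules. Consider
\begin{multline*}
\id{evApp}:\Pi\ty{M,N,V,W}{\id{tm}}.\;\Pi\ty{F}{\id{tm}\to\id{tm}}.\;
\id{eval}\;M\;(\id{lam}\,F)\to\id{eval}\;N\;W\\
\to\id{eval}\;(F\,W)\;V\to\id{eval}\;(\id{app}\,M\,N)\;V .
\end{multline*}
Neither $F$ nor $W$ occurs in the target type, so the criteria
of~\cite{sbn10,sn13} keep their guards. Theorem~\ref{thm:lf} removes them and
leaves just the three $\id{eval}$ subgoals. It is an analogue for LF of the
Mycroft--O'Keefe theorem that well-typed logic programs need no types at run
time~\cite{mo84}. It also shows that such answers can always be translated back
into LF, a property needed in~\cite{sn14}.

\begin{remark}
The conjecture of~\cite{sbn10} is false under full higher-order unification,
even when the unifier is unique and no guard is dropped. Take
\[
\id{num}:\id{nat}\to\Type,\quad c:\id{num}\,z,\quad
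p:\id{num}\,z\to\Type,\quad \id{pc}:p\,c .
\]
Ask for an inhabitant of $p\,(X\,z)$, where
$X:\Pi\ty{n}{\id{nat}}.\,\id{num}\,n$. The clause for $\id{pc}$ has no guards
and yields $X\,z\doteq c$. The only simply typed solution is $\lambda n.c$,
which does not have the type of $X$.

The restriction on \rn{Solve} also matters when meta-variables remain. Take
$Z:\id{nat}$, $X:\id{num}\,Z$ and $G:\id{num}\,Z\to\id{nat}$, and solve
$\id{eq}\;Z\;(G\,X)$ using the unguarded clause for
$\id{refl}:\Pi\ty{n}{\id{nat}}.\,\id{eq}\;n\;n$. Unrestricted use of \rn{Solve}
binds $Z$ to $G\,X$. The type of $X$ would then be $\id{num}\,(G\,X)$, which no
context can declare.
\end{remark}

\section{Conclusion and Future Work}

We have shown that untyped pattern unification yields well-typed solutions in
normalizing pure type systems with inductive eliminators, whenever it succeeds
with an answer that has a normal form without meta-variables. For LF, answers
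in pattern form may retain meta-variables. This gives a translation of Twelf
that needs no typing guards for dependent variables, as long as execution binds
variables only to pattern terms and solves all its equations.

Several questions remain. Our argument uses untyped conversion and the absence
of subtyping, so it does not cover cumulativity, proof irrelevance or the
$\eta$-law for a unit type. It would be useful to know how little typing
information suffices in their presence. We have treated open answers only for
LF, and we have not treated computations that end with unsolved equations.
Finally, Theorem~\ref{thm:main} suggests running an untyped unifier under a
resource bound, and turning to a typed one only when the bound is exceeded. The
practical value of this arrangement has yet to be measured.

\end{document}
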